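# Sharp Approximation Rates for Laplacian Eigenfunction-Based Neural Operators along Nonlinear Reaction–Diffusion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian Eigenfunction-Based Neural Operator (LE-NO) of Wang and Hao learns the reaction term of a reaction–diffusion equation. For a general Lipschitz reaction term, their approximation theorem needs a width exponential in a power of $1/\varepsilon$ to reach accuracy $\varepsilon$. We show that this cost is confined to the initial layer of the dynamics. Under the same assumptions, one shallow LE-NO has an error that is logarithmic in its width on initial data, smaller than every inverse power of that logarithm at positive times, and algebraic on invariant sets. Lower bounds of the same form hold throughout this transition. At each fixed time $t>0$, the least width $m_*$ satisfies
$$\log m_*\sim \frac{|\Omega|}{\Gamma(2+d/2)\,(4\pi Dt)^{d/2}}\Big(\log\frac1\varepsilon\Big)^{1+d/2}.$$
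We also improve the error estimate for the predicted solution by two orders of spatial regularity and show that this gain is optimal.

## 1. Introduction

In many biological and physical models, diffusion is well understood while the reaction mechanism has to be inferred from observations. Wang and Hao [1] introduced LE-NO for this situation. It expands the state in $P$ Laplacian eigenfunctions and applies a neural network to the coefficients. Their main theorem, which builds on [2], concerns an $L$-Lipschitz operator $\mathcal F$ with inputs and outputs of Sobolev regularity $k$. It provides a shallow network of width $m$ with
$$\sup_{u\in K}\|\mathcal N(u)-\mathcal F(u)\|_{L^2}\le C(L+1)P^{-k/d}+C(\log m)^{\frac12+P}m^{-\frac1P\frac{P+2}{P+4}}.\tag{1}$$
The best choice of $P$ gives the rate $(\log m/\log\log m)^{-k/(2d)}$.

Earlier work explains why such rates are slow. Mhaskar and Hahm [3] found nearly matching logarithmic bounds for functionals on smoothness classes, and deep ReLU networks were treated in [4]. Exponential lower bounds for Lipschitz operators are proved in [5, 6]; see also [7].

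Recent results avoid this obstruction by adding structure. Polynomial bounds are known for solution operators of equations with pointwise nonlinearities [8, 9] and for operators in variation spaces [10]. Networks also adapt to low-dimensional subsets of Euclidean space [11, 12]. Closest in form to our results is the work of Jiao [13], who determines the leading exponent for deep networks and smooth functionals under a prescribed exponential decay of the coordinates. These hypotheses are not available in the setting of [1], where the reaction term may be nonlocal and solutions may have only finite smoothness at all times.

In this paper, we use instead the fact that $\mathcal F$ generates the states on which it is evaluated. We replace (1) by an estimate that improves with the time for which a state has evolved. At every positive time, the required width drops from exponential to quasi-polynomial, and we find the exact constant in its exponent. On invariant sets the width is polynomial.

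The proof has two parts. First, the nonlinear flow compresses sets asymptotically as well as the heat flow does. The iterated covering argument behind this comes from the theory of attractors [14], and Koch, Rüland and Salo [15] used a related iteration for equations with rough coefficients. Second, a shallow network can approximate a Lipschitz map with an error proportional to the distance from a given finite set, using a width nearly linear in the size of that set. This construction combines random projections and grids, as in nearest-neighbor search [16] and in [11], with Barron's Fourier sampling [17]. Our lower bounds adapt the VC-dimension method of [18] to test points that must be reachable by the dynamics.

## 2. Problem Statement

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain and let $D>0$. We study
$$u_t-D\Delta u=\mathcal F(u),\qquad u(0)=u_0,\tag{2}$$
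with homogeneous Dirichlet or Neumann conditions. Write $H=L^2(\Omega)$, with norm $\|\cdot\|$, and $A=-D\Delta$. If $\mathcal F:H\to H$ is Lipschitz, then (2) has a unique mild solution
$$S(t)u_0=e^{-tA}u_0+\int_0^te^{-(t-\theta)A}\mathcal F(S(\theta)u_0)\,d\theta.\tag{3}$$

Given a set of states $K\subset H$, define
$$K_t=\{S(t)u_0:\ S(\theta)u_0\in K\text{ for }0\le\theta\le t\},\qquad K_\infty=\bigcap_{t\ge0}K_t .$$
These sets decrease with $t$, and $K_0=K$. The set $K_\infty$ contains every subset $Y\subset K$ with $S(t)Y=Y$ for all $t$, such as an attractor lying in $K$. Our objective is to find the best accuracy with which LE-NO approximates $\mathcal F$ on each $K_t$. A supremum over the empty set is taken to be zero.

## 3. Proposed Methodology

### 3.1 Laplacian Eigenfunctions

Let $A\phi_j=\mu_j\phi_j$, where the $\phi_j$ are orthonormal and $0\le\mu_1<\mu_2\le\cdots$. Weyl's law (see [19]) states that
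$$\#\{j:\mu_j\le\mu\}\sim\frac{|\Omega|}{\Gamma(1+d/2)}\Big(\frac{\mu}{4\pi D}\Big)^{d/2}\qquad(\mu\to\infty).\tag{4}$$
In particular, $\mu_j\asymp j^{2/d}$ for $j\ge2$. Let $\Pi_n$ be the orthogonal projection onto $V_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$, with $\Pi_0=0$.

Fix $k,R>0$ and $L\ge1$, put $s=k/d$, and let
$$\mathcal B=\{u\in H:\ \|u-\Pi_nu\|\le R(n+1)^{-s}\text{ for all }n\ge0\}.$$
We call $(\mathcal F,K)$ **admissible** if $\mathcal F:H\to H$ is $L$-Lipschitz, $K\neq\emptyset$, and $K\cup\mathcal F(K)\subset\mathcal B$. These are the assumptions used to prove (1) in [1], where $H^k$ regularity enters only through this projection estimate.

### 3.2 Neural Operator Framework

Let $\sigma(r)=r_+=\max\{r,0\}$. The class $\mathfrak N_{P,m}$ consists of the operators
$$\mathcal N(u)=\sum_{j=1}^P\mathcal G_j(\boldsymbol\beta(u))\phi_j,\qquad \mathcal G(\boldsymbol\beta)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot\boldsymbol\beta+b_i),$$
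where $\boldsymbol\beta(u)=((u,\phi_j))_{j\le P}$, $a_i,w_i\in\mathbb R^P$ and $b_i\in\mathbb R$. The worst-case error on $K_t$ is
$$E(P,m,t)=\sup_{(\mathcal F,K)\text{ admissible}}\ \inf_{\mathcal N\in\mathfrak N_{P,m}}\ \sup_{u\in K_t}\|\mathcal N(u)-\mathcal F(u)\|.$$
Solutions are predicted by the semi-implicit scheme of [1]. With $\tau=T/N$ and $t_n=n\tau$, it reads
$$\widetilde u^0=\Pi_Pu_0,\qquad \widetilde u^{n}=(I+\tau A)^{-1}\big(\widetilde u^{n-1}+\tau\mathcal N(\widetilde u^{n-1})\big).\tag{5}$$

### 3.3 Theoretical Analysis

The positive constants $C,c$ depend only on $\Omega$, the boundary condition, $D$ and $k$. The constants $C',c'$ may also depend on $L,R,T$ and the exponent $\gamma$ below. None depends on $P,m,N,t$ or the admissible pair. We assume $P\ge1$ and $m\ge3$.

All rates are expressed through
$$\Xi(t,m)=\min\Big\{\big(t^{d/2}\log m\big)^{\frac{2}{d+2}},\ L^{-d/2}\log m\Big\},\qquad 0\le t\le\infty .$$

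**Theorem 3.1 (operator approximation error).** *For every admissible pair and all $P,m$, there is one $\mathcal N\in\mathfrak N_{P,m}$ such that, simultaneously for all $t\in[0,\infty]$,*
$$\sup_{u\in K_t}\|\mathcal N(u)-\mathcal F(u)\|\le CLR\Big(P^{-k/d}+(\log m)^{-k/d}e^{-c\,\Xi(t,m)}\Big).\tag{6}$$

The next theorem shows that only the constants in (6) can be improved. Put $L_0=2(\mu_3+1)$.

**Theorem 3.2 (optimality).** *If $L\ge L_0$, then for all $P,m$ and $t\in[0,\infty]$,*
$$E(P,m,t)\ge c'\Big(P^{-k/d}+(\log m)^{-k/d}e^{-C\,\Xi(t,m)}\Big).$$
*This remains true if $\mathcal G$ may be any feedforward ReLU network with $m$ hidden neurons in total.*

At a fixed positive time, the constant in the exponent can be identified.

**Theorem 3.3 (exact asymptotics of the width).** *Let $0<t<\infty$ and $L\ge1$. Let $m_*(\varepsilon,t)$ be the least $m$ such that $E(P,m,t)\le\varepsilon$ for some $P$. Then*
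$$\lim_{\varepsilon\to0}\frac{\log m_*(\varepsilon,t)}{(\log(1/\varepsilon))^{1+d/2}}=\kappa_t:=\frac{|\Omega|}{\Gamma(2+d/2)\,(4\pi Dt)^{d/2}}.$$

**Remark 3.1.** The table compares the widths for accuracy $\varepsilon\to0$ when $L\ge L_0$.

| Estimate | States | $\log m$ |
|---|---|---|
| (1) | $K$ | $O(\varepsilon^{-2d/k}\log(1/\varepsilon))$ |
| Theorems 3.1 and 3.2 | $K$ | $\asymp\varepsilon^{-d/k}$ |
| Theorem 3.3 | $K_t$, $0<t<\infty$ | $\sim\kappa_t(\log(1/\varepsilon))^{1+d/2}$ |
| Theorems 3.1 and 3.2 | $K_\infty$ | $\asymp L^{d/2}\log(1/\varepsilon)$ |

The second row is the order suggested by [3, 4], and our main contribution is the range $t>0$. The constant $\kappa_t$ does not depend on $k$, $L$ or $R$. The algebraic rate in (6) is reached as soon as $t\ge L^{-1-d/2}\log m$. Some lower bound on $L$ is needed in Theorem 3.2, since $K_\infty$ has at most one point when $L<\mu_1$.

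Because (6) holds for all times with one network, the large errors are confined to a short time interval. This improves the prediction.

**Theorem 3.4 (solution approximation error).** *Fix $T>0$ and $0<\gamma\le1$ with $\gamma<k/2$. Consider solutions of (2) with $u_0\in K_t$ and $u([0,T])\subset K$.*

*(a) For every admissible pair and all $P,m$, there is $\mathcal N\in\mathfrak N_{P,m}$ such that, for all $N$, all $t\in[0,\infty]$ and all such solutions,*
$$\|\widetilde u^N-u(T)\|+\max_{n\le N}\|\widetilde u^n-\Pi_Pu(t_n)\|\le C'\Big(\tau^\gamma+P^{-\frac{k+2}d}+(\log m)^{-\frac{k+2}d}e^{-c\,\Xi(t,m)}\Big).$$

*(b) If $L\ge L_0$, then for all $P,m,N,t$ there is an admissible pair for which every $\mathcal N\in\mathfrak N_{P,m}$ satisfies, on some such solution,*
$$\|\widetilde u^N-u(T)\|\ge c'\Big(P^{-\frac{k+2}d}+(\log (mN))^{-\frac{k+2}d}e^{-C\,\Xi(t,mN)}\Big).$$

**Remark 3.2.** For $N=m$, the two bounds have the same form. The solution estimate in [1] contains the full operator error (1) and the term $P^{-k/d}$. Here $k$ becomes $k+2$ even for arbitrary initial data, that is, for $t=0$. The estimate in [1] is stated with first order in $\tau$, which we obtain when $k>2$.

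## 4. Example: A Nonlocal KPP–Fisher Equation

On $\Omega=(0,1)$ with Neumann conditions, consider
$$u_t-u_{xx}=a(u)\,\big(u(1-u)\big)_+,$$
where the growth rate $a:H\to[0,1]$ is an arbitrary 1-Lipschitz functional of the whole state. Let $K=\{u:0\le u\le1,\ \|u_x\|\le B\}$. Since $\|v-\Pi_nv\|\le\|v_x\|/(\pi n)$ for $n\ge1$, the pair is admissible with $k=1$, $L=2$ and a suitable $R$.

Estimate (1) gives the rate $(\log m/\log\log m)^{-1/2}$. On $K_t$ with $t>0$, Theorem 3.3 gives $\kappa_t=2/(3\pi\sqrt t)$, and hence an error of at most
$$\exp\Big(-(1-o(1))\big(\tfrac{3\pi}{2}\sqrt t\,\log m\big)^{2/3}\Big).$$

## 5. Discussion and Conclusion

For Lipschitz reaction terms, the exponential cost of operator approximation comes from states that have not yet evolved. After any positive time, the leading cost is determined by the dimension, the volume of the domain and the diffusion length $\sqrt{Dt}$. At long times, it is determined by the number of modes whose damping the reaction can overcome.

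Our results concern the existence of networks and do not show that gradient descent finds them. We have identified the constant in the exponent only for fixed $0<t<\infty$. Its value on $K_\infty$ remains open.

## Appendix A. Convergence Results

We use repeatedly that $\Xi(t,m)\le\log m$, and that $\Xi(t,m^q)\le q\,\Xi(t,m)$ for $q\ge1$.

**Lemma A.1 (approximation near a finite set).** *There is an absolute constant $C_0$ with the following property. Let $G:\mathbb R^p\to\mathbb R^p$ be $L$-Lipschitz, and let $X$ be a nonempty set of at most $M$ points in the ball $|v|\le\rho$. Let $n\ge4$ be an integer and $0<\varepsilon\le1$. If $m\ge C_0\,11^nMp^4\varepsilon^{-8}$, then some shallow ReLU network $\mathcal G$ of width $m$ satisfies*
$$|\mathcal G(v)-G(v)|\le C_0LM^{1/n}\big(\operatorname{dist}(v,X)+\varepsilon\rho\big)\qquad(|v|\le\rho).$$

*Proof.* All constants in this proof are absolute. Rescale so that $\rho=L=1$. At the cost of one constant neuron, assume that $G$ vanishes at a point of $X$. Then $|G|\le2$ on $X$. Recall that the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$.

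*Step 1: an adaptive spline.* Fix a linear map $Q:\mathbb R^p\to\mathbb R^n$. For $z\in\mathbb R^n$, let $x(z)\in X$ minimize $|Qx-z|$, with ties broken in a fixed order. Put $r_\ell=2^{1-\ell}$ and $h_\ell=r_\ell/\sqrt n$, and let $J$ be the least integer with $r_J\le\varepsilon$. For $0\le\ell\le J$, set
$$Z_\ell=\{z\in h_\ell\mathbb Z^n:\operatorname{dist}(z,QX)\le2r_\ell\}.$$
The cubes of side $h_\ell$ centered at these points lie within distance $\frac52r_\ell$ of $QX$. Comparing volumes gives $|Z_\ell|\le(\frac52\sqrt{2\pi e})^nM\le11^nM$.

Let $\psi(y)=\prod_i(1-|y_i|)_+$ and $g_{-1}=0$, and define
$$g_\ell(y)=g_{\ell-1}(y)+\sum_{z\in Z_\ell}c_{\ell,z}\,\psi\Big(\frac{y-z}{h_\ell}\Big),\qquad c_{\ell,z}=G(x(z))-g_{\ell-1}(z).$$
The grids are nested. Hence $g_\ell$ is the multilinear interpolant on $h_\ell\mathbb Z^n$ of the values $G(x(z))$ on $Z_\ell$ and $g_{\ell-1}(z)$ at the other nodes. Its values lie in the convex hull of $G(X)$, so $|c_{\ell,z}|\le4$.

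Fix $v\in\mathbb R^p$ and put
$$q=\operatorname{dist}(Qv,QX),\qquad W=\max\Big\{1,\ \max_{x\in X\setminus\{v\}}\frac{|x-v|}{|Q(x-v)|}\Big\}.$$
We claim that
$$|g_J(Qv)-G(v)|\le\operatorname{dist}(v,X)+3W(2q+\varepsilon).\tag{A.1}$$
If $q>2$, this holds because the left side is at most $\operatorname{dist}(v,X)+2$.

Otherwise, take the largest $\ell\le J$ with $q\le r_\ell$, so that $r_\ell\le2q+\varepsilon$. Let $I$ be a closed cell of the level-$\ell$ grid containing $Qv$. It has diameter $r_\ell$, so all its vertices belong to $Z_\ell$. By induction on $i\ge\ell$, the set $g_i(I)$ lies in the convex hull of $\{G(x(z)):z\in I\}$. For $z\in I$ we have $|Qx(z)-z|\le2r_\ell$, and hence $|Q(x(z)-v)|\le3r_\ell$. Thus $|x(z)-v|\le3Wr_\ell$, which proves (A.1).

*Step 2: averaging.* Let $Q$ have independent $N(0,1/n)$ entries. Then $\mathbb Eq^2\le\operatorname{dist}(v,X)^2$. For a unit vector $w$, the density of $Qw$ is at most $(n/2\pi)^{n/2}$, so $\mathbb P(|Qw|<1/\lambda)\le(\sqrt e/\lambda)^n$. With $\lambda_0=\sqrt eM^{1/n}$, a union bound gives $\mathbb P(W>\lambda)\le(\lambda_0/\lambda)^n$ for $\lambda\ge\lambda_0$. Since $n\ge4$, it follows that $\mathbb EW^2\le2\lambda_0^2$.

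By (A.1) and Cauchy–Schwarz, the function $\bar g(v)=\mathbb E\,g_J(Qv)$ satisfies
$$|\bar g(v)-G(v)|\le CM^{1/n}(\operatorname{dist}(v,X)+\varepsilon)\qquad(v\in\mathbb R^p).\tag{A.2}$$
Let $\zeta$ be a standard Gaussian vector in $\mathbb R^p$, put $\delta=\varepsilon/\sqrt p$, and set $g(v)=\mathbb E\,\bar g(v+\delta\zeta)$. As $\mathbb E|\delta\zeta|\le\varepsilon$, the function $g$ also satisfies (A.2), with a larger constant.

*Step 3: sampling neurons.* We have $\psi(y)=\mathbb Ee^{i\xi\cdot y}$, where $\xi$ is independent of $Q$ and has independent coordinates of density $(1-\cos r)/(\pi r^2)$. Put
$$B_\ell=\sum_{z\in Z_\ell}c_{\ell,z}e^{-i\xi\cdot z/h_\ell},\qquad\omega_\ell=Q^{\top}\xi/h_\ell .$$
Since $\psi$ vanishes on $\mathbb Z^n\setminus\{0\}$, we get $\mathbb E_\xi|B_\ell|^2=\sum_z|c_{\ell,z}|^2\le16\cdot11^nM$. By Fubini's theorem,
$$g(v)=\sum_{\ell=0}^J\mathbb E\big[B_\ell\,e^{-\delta^2|\omega_\ell|^2/2}e^{i\omega_\ell\cdot v}\big].$$
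For $|w|=1$, $|v|\le1$ and $\lambda\ge0$, Taylor's formula at $-1$ gives
$$e^{i\lambda w\cdot v}=e^{-i\lambda}\sigma(1)+i\lambda e^{-i\lambda}\sigma(w\cdot v+1)-\lambda^2\int_{-1}^1e^{i\lambda r}\sigma(w\cdot v-r)\,dr .$$
Moreover, $(1+\lambda+2\lambda^2)e^{-\delta^2\lambda^2/2}\le C\delta^{-2}$ and $J+1\le C/\varepsilon$. Taking real parts and normalizing, we obtain on the unit ball
$$g(v)=V\,\mathbb E[a\,\sigma(w\cdot v+b)],\qquad |a|,|w|,|b|\le1,\qquad V\le Cp\,\varepsilon^{-3}(11^nM)^{1/2}.$$

Replace this expectation by the mean of $m-1$ independent samples, and let $\varsigma_i$ be independent random signs. By symmetrization and the contraction inequality [20, Lemma 6.3 and Theorem 4.12], the expected uniform error in each output coordinate is at most
$$\frac{CV}{m}\,\mathbb E\sup_{|v|\le1}\Big|\sum_i\varsigma_i(w_i\cdot v+b_i)\Big|\le\frac{CV}{\sqrt m}.$$
Some sample therefore approximates $g$ uniformly within $CpV/\sqrt m$. This is at most $\varepsilon$ when $C_0$ is large. ∎

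We next estimate the size of $K_t$. Let $\mathcal H(Y,r)$ be the logarithm of the least number of sets of diameter at most $r$ that cover $Y$. Define
$$\Theta(x,t)=\sum_{j\ge1}(x-t\mu_j)_+=\int_0^x\#\{j:t\mu_j\le r\}\,dr .$$
For fixed $0<t<\infty$, Weyl's law (4) gives
$$\Theta(x,t)\sim\kappa_t\,x^{1+d/2}\qquad(x\to\infty).\tag{A.3}$$

**Lemma A.2 (compression by the flow).** *Let $0<\delta\le\frac12$ and $0<h\le\delta/(16L)$, and let $J\geq1$ be an integer with $Jh\le t$. Then, for every $r>0$,*
$$\mathcal H(K_t,\delta^Jr)\le\mathcal H(K,r)+J\,\Theta(\log(16/\delta),h).$$

*Proof.* By (3) and Gronwall's inequality, $\|S(\theta)u-S(\theta)v\|\le e^{L\theta}\|u-v\|$. Using (3) again,
$$\|S(h)u-S(h)v-e^{-hA}(u-v)\|\le(e^{Lh}-1)\|u-v\|\le\tfrac\delta8\|u-v\|.$$
Let $\mathcal E$ be the finite-dimensional ellipsoid with semi-axes $e^{-h\mu_j}\phi_j$, taken over those $j$ with $e^{-h\mu_j}>\delta/8$. If $Y$ has diameter at most $r$ and $v\in Y$, then $S(h)Y$ lies within distance $\delta r/4$ of $S(h)v+r\mathcal E$.

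Take a maximal $\delta/4$-separated subset of $\mathcal E$. In the span of $\mathcal E$, the open balls of radius $\delta/8$ about its points are disjoint and lie in $2\mathcal E$. By volume, there are at most $\exp\Theta(\log(16/\delta),h)$ such points. So this many balls of radius $\delta r/2$ cover $S(h)Y$. Iterate $J$ times and use $K_t\subset S(Jh)K$. ∎

**Lemma A.3 (one net for all times).** *For every $y\ge3$, there is a nonempty set $X\subset K$ with $|X|\le y^2$ and*
$$\operatorname{dist}(u,X)\le CR(\log y)^{-s}e^{-c\,\Xi(t,y)}\qquad(u\in K_t,\ 0\le t\le\infty).$$

*Proof.* Put $x=\log y$. We first recall the classical bound [21]
$$\mathcal H(\mathcal B,CRx^{-s})\le x/2.\tag{A.4}$$
For $u\in\mathcal B$, the block of coefficients $2^i\le j<2^{i+1}$ has norm at most $R2^{-is}$. Given an integer $q\ge0$, discard the blocks $i\ge q$. Cover each block $i<q$ by at most $(3\cdot2^{(s+1)(q-i)})^{2^i}$ balls of radius $R2^{-qs-(q-i)}$. This gives $\mathcal H(\mathcal B,4R2^{-qs})\le C2^q$, and the left side is zero for $q=0$. To obtain (A.4), take the largest $q$ with $C2^q\le x/2$, or $q=0$ if there is none.

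Let $J=\lfloor c_1\Xi(t,y)\rfloor$, with $c_1\le1$ small. If $J\ge1$, apply Lemma A.2 with $\delta=\frac12$ and $h=\min\{t/J,1/(32L)\}$. By (4),
$$J\,\Theta(\log32,h)\le CJh^{-d/2}\le C\big(J^{1+d/2}t^{-d/2}+JL^{d/2}\big)\le Cc_1x\le x/2 .$$
Thus $K_t$ contains a net $X_t$ of at most $y$ points and radius $CRx^{-s}2^{-J}$. For $J=0$ this follows directly from (A.4).

For each integer $0\le i\le L^{-d/2}x$, let $\theta_i$ be the least time with $\Xi(\theta_i,y)=i$. The set $X=\bigcup_iX_{\theta_i}$ has at most $(1+x)y\le y^2$ points. If $u\in K_t$, then $u\in K_{\theta_i}$ for $i=\lfloor\Xi(t,y)\rfloor$, which proves the estimate. ∎

**Lemma A.4 (construction of the neural operator).** *Let $\rho\ge R$, and let $m$ exceed a suitable absolute constant $m_0$. Put $y=m^{1/32}$ and $p=\min\{P,\lfloor y\rfloor\}$, and take $X$ from Lemma A.3. There is $\mathcal N\in\mathfrak N_{P,m}$ such that, for $\|v\|\le\rho$ and $u\in K$,*
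$$\|\mathcal N(v)-\Pi_P\mathcal F(u)\|\le CL\big(\|\Pi_pv-u\|+\operatorname{dist}(u,X)+\rho/y\big)+Ry^{-s}.\tag{A.5}$$

*Proof.* Apply Lemma A.1 to $G=\Pi_p\mathcal F|_{V_p}$ and the set $\Pi_pX$, with $M=y^2$, $n=\lceil\log y\rceil$ and $\varepsilon=1/y$. The required width is at most $11C_0y^{17}\le m$, and $M^{1/n}\le e^2$. Hence $\mathcal N=\mathcal G\circ\Pi_p$ belongs to $\mathfrak N_{P,m}$ and satisfies
$$\|\mathcal N(v)-\Pi_p\mathcal F(\Pi_pv)\|\le CL\big(\operatorname{dist}(\Pi_pv,X)+\rho/y\big).$$
Now use the Lipschitz bound on $\mathcal F$ and $\|(\Pi_P-\Pi_p)\mathcal F(u)\|\le Ry^{-s}$. ∎

*Proof of Theorem 3.1.* For $m\le m_0$, take $\mathcal N=0$. Otherwise use (A.5) with $\rho=R$ and $v=u$. We have
$$\|\Pi_pu-u\|\le R(P^{-s}+y^{-s}),\qquad\|\Pi_P\mathcal F(u)-\mathcal F(u)\|\le RP^{-s}.$$
Lemma A.3 bounds $\operatorname{dist}(u,X)$, and $\Xi(t,y)\ge\Xi(t,m)/32$. Finally, $y^{-1}+y^{-s}\le C(\log m)^{-s}e^{-c\Xi(t,m)}$ for small $c$, because $\Xi(t,m)\le\log m$. ∎

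*Proof of the upper bound in Theorem 3.3.* Fix $\eta\in(0,1)$, and choose $\delta\le\frac12$ so that
$$\big(\log(16/\delta)/\log(1/\delta)\big)^{1+d/2}<1+\eta .$$
Put $x=\log(1/\varepsilon)$, $J=\lceil x/\log(1/\delta)\rceil$ and $h=t/J$. For small $\varepsilon$ we have $h\le\delta/(16L)$. Since $K$ has diameter at most $2R$, Lemma A.2 and (A.3) give
$$\mathcal H(K_t,2R\varepsilon)\le\Theta\big(J\log(16/\delta),t\big)\le\Lambda:=(1+\eta)\kappa_tx^{1+d/2},$$
uniformly over admissible pairs.

We may assume $K_t\ne\emptyset$. Take a corresponding net $X\subset K_t$, and let $P=\lceil\varepsilon^{-1/s}\rceil$. Apply Lemma A.1 to $\Pi_P\mathcal F|_{V_P}$ and $\Pi_PX$, with $\rho=R$, $M=e^\Lambda$ and $n=\lceil\eta\Lambda\rceil$. It yields
$$E(P,m,t)\le Ce^{1/\eta}LR\,\varepsilon,\qquad\log m\le(1+3\eta)\Lambda+O(x).$$
A constant factor in the accuracy does not affect the limit. Hence the upper limit is at most $(1+3\eta)(1+\eta)\kappa_t$. Let $\eta\to0$. ∎

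*Proof of Theorem 3.4(a).* For bounded $m$, take $\mathcal N=0$. Otherwise we use Lemma A.4 and first choose $\rho$.

If $y\ge\rho$, then (A.5) with $u\in X$ gives $\|\mathcal N(v)\|\le C_1(1+\|v\|)$ for $\|v\|\le\rho$, with $C_1$ independent of $\rho$. Take $\rho=(1+R)e^{C_1T}$ and assume $y\ge\rho$. Induction in (5) gives $1+\|\widetilde u^n\|\le(1+R)(1+C_1\tau)^n\le\rho$. So (A.5) applies at every step.

Next we check consistency. Summing over dyadic blocks gives $\|A^\gamma v\|\le C'$ for $v\in\mathcal B$, because $2\gamma<k$. For $z\ge0$,
$$0\le(1+z)^{-n}-e^{-nz}\le\tfrac12nz^2(1+z)^{-n}\le z/2 .$$
Therefore $|e^{-\theta\mu}-(1+\tau\mu)^{-n}|\le2\min\{1,\tau\mu\}$ when $\theta,\mu\ge0$ and $|\theta-n\tau|\le\tau$. With $E_\tau=(I+\tau A)^{-1}$, it follows for such $\theta$ that
$$\|(e^{-\theta A}-E_\tau^n)v\|\le C'\tau^\gamma\qquad(v\in\mathcal B).$$
Together with (3), the case $n=0$ gives $\|u(\theta)-u(t_j)\|\le C'\tau^\gamma$ on $[t_j,t_{j+1}]$. Inserting both estimates into (3), we get
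$$\Big\|u(t_n)-E_\tau^nu_0-\tau\sum_{j<n}E_\tau^{n-j}\mathcal F(u(t_j))\Big\|\le C'\tau^\gamma .$$

Put $e_n=\|\widetilde u^n-\Pi_Pu(t_n)\|$. Comparing the last formula with (5) and using (A.5), we obtain
$$e_n\le C'(\tau^\gamma+y^{-1}+y^{-s})+C'\tau\sum_{j<n}\Big(e_j+\|(I-\Pi_p)u(t_j)\|+\operatorname{dist}(u(t_j),X)\Big).\tag{A.6}$$
We bound the last two sums using $\tau\sum_{j<N}\varphi(t_j)\le\tau\varphi(0)+\int_0^T\varphi$, valid for nonincreasing $\varphi\ge0$.

For every integer $q\ge1$, formula (3) gives
$$\|(I-\Pi_q)u(\theta)\|\le Rq^{-s}\big(e^{-\mu_{q+1}\theta}+\mu_{q+1}^{-1}\big).\tag{A.7}$$
So the projection terms in (A.6) contribute at most $C'(\tau+p^{-(k+2)/d})$.

For the distance terms, note that $u(\theta)\in K_{t+\theta}$ and $2\Xi(t+\theta,m)\ge\Xi(t,m)+\Xi(\theta,m)$. Also,
$$\int_0^Te^{-c\Xi(\theta,m)}d\theta\le\int_0^\infty e^{-c(\theta(\log m)^{2/d})^{d/(d+2)}}d\theta+Tm^{-cL^{-d/2}}\le C'(\log m)^{-2/d}.$$
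By Lemma A.3, these terms contribute at most $C'\big(\tau+(\log m)^{-(k+2)/d}e^{-c\Xi(t,m)}\big)$.

Negative powers of $y$ are absorbed as in the proof of Theorem 3.1. The discrete Gronwall inequality now bounds $\max_ne_n$ as claimed. Finally, (A.7) gives $\|(I-\Pi_P)u(T)\|\le C'P^{-(k+2)/d}$. ∎

## Appendix B. Optimality Analysis

Let $\|u\|_k^2=\sum_jj^{2s}(u,\phi_j)^2$. Throughout this appendix, $K=\{u:\|u\|_k\le R\}$, which is contained in $\mathcal B$.

We use the following result of [22]. Consider a ReLU architecture with $W$ parameters and $\ell$ layers, with connections allowed from all earlier layers. The signs of its output form a class of VC dimension $O(W\ell\log W)$.

The sets $K_t$ depend on $\mathcal F$, so we need test points that are reachable for every choice of signs. Fix $n\ge1$, $T>0$ and $t\in[0,\infty]$. Define $A'=\operatorname{diag}(\nu_1,\dots,\nu_{n+2})$ on $V_{n+2}$ in one of two ways:

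- **(I)** If $t<\infty$, we may take $\nu_j=\mu_j$.
- **(II)** If $\mu_{n+2}+1\le L/2$, we may take $\nu_1=-1$ and $\nu_j=0$ for $j\ge2$. Here $t\nu_j=0$ for $j\ge2$, also when $t=\infty$.

Put $U=\operatorname{span}\{\phi_2,\dots,\phi_{n+1}\}$ and
$$r=\frac{R(n+2)^{-s}}{3L},\qquad r'=re^{-t\nu_{n+2}},\qquad\alpha=\Big(2+\int_{-t}^Te^{-\nu_1\theta}d\theta\Big)^{-1}.$$

**Lemma B.1 (reachable test points).** *Let $0<\delta\le r$. Let $y_1,\dots,y_M\in U$ be $2\delta$-separated, with $\|e^{tA'}y_i\|\le r$, and put $z_i=y_i+r'\phi_{n+2}$. For each $\varsigma\in\{\pm1\}^M$ there is an admissible pair $(\mathcal F,K)$ such that*
$$z_i\in K_t,\qquad S([0,T])z_i\subset K,\qquad\varsigma_i\,(\mathcal F(z_i),\phi_1)=\alpha\delta.\tag{B.1}$$
*If in addition $\|y_i\|\le r'$ for all $i$, then*
$$\varsigma_i\,(S(T)z_i,\phi_1)\ge\frac{\alpha\delta}2e^{-\mu_1T}\min\Big\{T,\frac{\delta}{4r'\mu_{n+2}}\Big\}.\tag{B.2}$$

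*Proof.* Let $\pi$ be the nearest-point projection in $H$ onto the closed convex set $Z=\{u\in V_{n+2}:\|u\|_k\le R/L\}\subset K$. Define
$$f(u)=\alpha\sum_i\varsigma_i\big(\delta-\|(I-\Pi_1)u-z_i\|\big)_+,\qquad\mathcal F(u)=f(u)\phi_1+(A-A')\pi(u).$$
The bumps are nonzero on disjoint sets, so $f$ is $\alpha$-Lipschitz and $|f|\le\alpha\delta$. The diagonal matrix $A-A'$ has norm at most $L/2$. Hence $\mathcal F$ is $L$-Lipschitz and $\|\mathcal F(u)\|_k\le\delta+R/2\le R$. The pair is therefore admissible, and the last identity in (B.1) holds.

On $Z$, equation (2) reads $u_t=-A'u+f(u)\phi_1$. For real $\theta\in[-t,T]$, set
$$u_i(\theta)=b_i(\theta)\phi_1+e^{-\theta A'}z_i,\qquad b_i(\theta)=\int_0^\theta e^{-\nu_1(\theta-\vartheta)}f(e^{-\vartheta A'}z_i)\,d\vartheta .$$
The choice of $\alpha$ gives $|b_i|\le\delta$, so $\|u_i(\theta)\|_k\le\delta+2r(n+2)^s\le R/L$. Thus $u_i$ stays in $Z$. Since $f$ does not depend on the first coordinate, $u_i$ solves (2), and $u_i(0)=z_i$. This proves (B.1).

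Now assume $\|y_i\|\le r'$, and suppose that $\|e^{-\theta A'}z_i-z_j\|<\delta$ for some $\theta\ge0$. The last coordinate shows that $(1-e^{-\theta\nu_{n+2}})r'<\delta$. This coordinate has the fastest decay, so $\|e^{-\theta A'}y_i-y_i\|<\delta$. Hence $\|y_i-y_j\|<2\delta$, and $j=i$.

Consequently $\varsigma_if(e^{-\theta A'}z_i)\ge0$ for all $\theta\ge0$. Since $\|e^{-\theta A'}z_i-z_i\|\le2r'\mu_{n+2}\theta$, this quantity is at least $\alpha\delta/2$ for $\theta\le\delta/(4r'\mu_{n+2})$. The formula for $b_i(T)$ gives (B.2). ∎

**Lemma B.2 (choice of scales).** *Let $L\ge L_0$, and let the integer $M$ be large, depending on $L$ but not on $t$. Put $x=\log M$ and $\Xi=\Xi(t,M)$. Lemma B.1 can be applied with $n\le2x$ so that the right sides of (B.1) and (B.2) are at least*
$$c'x^{-k/d}e^{-C\Xi}\qquad\text{and}\qquad c'x^{-(k+2)/d}e^{-C\Xi},$$
*respectively.*

*Proof.* Take $\delta=\frac12r'e^{-x/n}$. By volume, the ball of radius $r'$ in $U$ contains $M$ points that are $2\delta$-separated. It therefore suffices to find $n\le2x$ with
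$$x/n\le C(1+\Xi),\qquad t\nu_{n+2}\le C\Xi,\qquad\alpha\ge c'e^{-C\Xi}.$$

Suppose first that $\Xi=(t^{d/2}x)^{2/(d+2)}$. Use (I) with $n=\lceil x/(1+\Xi)\rceil$. The first inequality is immediate, and so are the others if $t=0$. If $t>0$, then $n\le2x/\Xi$ because $\Xi\le x$. Hence
$$t\mu_{n+2}\le Ct(x/\Xi)^{2/d}=C\Xi .$$
This also gives $t\le C\Xi$ and $\alpha^{-1}\le2+T+te^{t\mu_1}\le C'e^{C\Xi}$.

Otherwise $\Xi=L^{-d/2}x$. Use (II) with the largest permitted $n$, which exists because $L\ge L_0$. Then $L/2<\mu_{n+3}+1\le Cn^{2/d}$, so $x/n\le C\Xi$. Moreover, $t\nu_{n+2}=0$ and $\alpha^{-1}\le2+e^T$. Finally, $n\le2x$ for large $M$. ∎

*Proof of Theorems 3.2 and 3.4(b).* Let $m$ be large, and apply Lemma B.2 with $M=m^4$ and $T=1$. On $V_{n+2}$, the function $u\mapsto(\mathcal N(u),\phi_1)$ is a ReLU network with $m$ hidden neurons and $n+2\le m$ inputs. All such networks, of any depth, fit into one architecture with $O(m^2)$ parameters and $m+1$ layers. Its VC dimension is $O(m^3\log m)$, which is less than $M$.

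There is thus a sign vector $\varsigma$ such that every network has $\varsigma_i(\mathcal N(z_i),\phi_1)\le0$ for some $i$. For the corresponding $\mathcal F$, (B.1) gives an error on $K_t$ of at least $c'(\log m)^{-k/d}e^{-C\Xi(t,m)}$.

For the scheme (5), the map $u_0\mapsto(\widetilde u^N,\phi_1)$ is a ReLU network with $mN$ hidden neurons. Indeed, its output and each pre-activation are affine in the input and the outputs of earlier neurons. The same argument, with the given $T$, with $M=(mN)^4$ and with (B.2), gives the second term in Theorem 3.4(b). In both cases, bounded network sizes are handled by padding to a fixed large size and decreasing $c'$.

For the terms in $P$, take the constant operator $\mathcal F\equiv\min\{1,\mu_2\}R(P+1)^{-s}\phi_{P+1}$. It is admissible, and the equilibrium $u_*=\mathcal F/\mu_{P+1}$ lies in $K_\infty$. Both $\mathcal F$ and $u_*$ are orthogonal to $V_P$. So the operator error is at least $c'P^{-k/d}$, and the solution error is at least $c'P^{-(k+2)/d}$. Choosing the example with the larger bound proves both statements. ∎

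*Proof of the lower bound in Theorem 3.3.* Put $x=\log(1/\varepsilon)$. Use (I) with $T=1$, and let $n$ be the number of indices $j\ge2$ with $t\mu_j\le x$. Then $n\asymp x^{d/2}$, while $\alpha$ does not depend on $\varepsilon$. Set $\delta=2\varepsilon/\alpha$, which is at most $r$ for small $\varepsilon$.

By volume, the ellipsoid $\{y\in U:\|e^{tA}y\|\le r\}$ contains a $2\delta$-separated set of $M$ points with
$$\log M\ge\sum_{j=2}^{n+1}\log\frac{re^{-t\mu_j}}{2\delta}=\Theta(x,t)-O(x+n\log x)=(\kappa_t+o(1))x^{1+d/2}.$$
Suppose that $E(P,m,t)\le\varepsilon$. Since $\varepsilon<\alpha\delta$, (B.1) shows that shallow networks of width $m$ on $V_{n+2}$ realize all sign patterns at the points $z_i$. These networks have $O(mn)$ parameters and two layers, so $M\le Cmn\log(mn)$. Hence $\log m\ge(\kappa_t-o(1))x^{1+d/2}$. ∎
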